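\documentclass{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\W}{\bm{W}}
\newcommand{\U}{\bm{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Qset}{\mathcal{Q}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}_T}
\newcommand{\R}{\mathcal{R}_T}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\ys}{y_t^\star}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\ghat}{\widehat{\bm{g}}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
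\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Gappletron in Four Inequalities: A Short Proof for\\ Online Multiclass Classification with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the surrogate regret bounds of Van der Hoeven, Fusco, and Cesa-Bianchi for online multiclass classification with feedback graphs. These bounds are of order $B\sqrt{\rho KT}$, in expectation and with high probability, for $K$ classes, $T$ rounds, domination number $\rho$, and predictors of norm at most $B$. The high-probability bound follows by composing four inequalities of the same form. One is the guarantee of the underlying online learner, and the other three are the multiplicative Chernoff bound. No variance estimate or case analysis on the comparator is needed. In the separable case the same argument removes from the confidence term both a factor $K$ and the range of the loss. We also correct the test by which the algorithm chooses how to explore. The correction changes nothing under bandit or full information feedback, and we show that without it the stated bounds fail on general graphs.
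\end{abstract}

\section{Introduction}

Online multiclass classification proceeds in rounds. In round $t$ a learner is shown $\x_t\in\reals^d$ and makes a guess $y_t'$ at a hidden label $y_t\in[K]=\{1,\dots,K\}$. What it learns afterwards is described by a directed graph on $[K]$: for every out-neighbour $y$ of $y_t'$, it is told whether $y=y_t$. The complete graph gives full information, and the graph of self-loops gives bandit feedback. In spam filtering, one guess reveals the label and the others reveal nothing. The number of mistakes is compared with the convex surrogate loss of a linear predictor $\U$, and the excess is the surrogate regret:
\[
\M=\sumT\id[y_t'\neq y_t],\qquad \R(\U)=\M-\sumT\ell_t(\U).
\]

The main result of \citet{HFC21} is that their algorithm \textsc{Gappletron} has surrogate regret of order $B\sqrt{\rho KT}$ on every feedback graph. Their Theorem~1 states this in expectation, their Theorem~2 states it with high probability, and their Theorem~3 gives a bound independent of $T$ under full information. Each theorem has a sharper form for the separable case, where $\sum_t\ell_t(\U)=0$.

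Most of the work lies in the high-probability bound. Apart from exploration, the learner with parameter $\W_t$ errs with probability at most $(1-\frac1K)\ell_t(\W_t)$. The original proof keeps the resulting negative term $-\frac1K\sum_t\ell_t(\W_t)$ and cancels the error terms against it. It applies a Bernstein-type martingale inequality to the mistakes and to a signed combination of loss estimates, and it bounds their conditional variances. One variance involves the loss of $\U$, which the negative term need not cover. The proof therefore splits according to whether $\U$ or the learner has the larger loss, and it treats separable data by a third argument.

We use the gap as a factor, and only in the last step. Consider the five nonnegative quantities
\[
\text{mistakes}\;\to\;\text{learner's loss}\;\to\;\text{its estimate}\;\to\;\text{estimated loss of }\U\;\to\;\text{loss of }\U .
\]
Each is bounded by the next, up to a factor $1/(1-\eps)$ and a deterministic additive term. The first step also gains the factor $1-\frac1K$, and
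\[
1-\tfrac1K\le\big(1-\tfrac1{4K}\big)^4 ,
\]
so $\eps=\frac1{4K}$ proves the theorem. The fluctuation of each sum is charged to that sum itself, which is why the case distinction disappears. In the separable case the coefficient of $\sum_t\ell_t(\U)$ is irrelevant, so we take $\eps=\frac14$ in the same formula. This improves the leading term from $\sqrt{\rho T(B^2+K\lmax\ln(1/\delta))}$ to $\sqrt{\rho T(B^2+\ln(1/\delta))}$, where $\lmax$ is the largest possible loss and $\delta$ is the failure probability. Table~\ref{tab:overview} lists the cases.

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
 & & Inequalities used & Non-separable & Separable\\
\midrule
Theorem~\ref{th:exp} & Expectation & 1 & $B\sqrt{\rho KT}$\ \ ($\eps=\frac1K$) & $B\sqrt{\rho T}$\ \ ($\eps=\frac12$)\\[2pt]
Theorem~\ref{th:hp} & High probability & 4 & $B\sqrt{\rho KT}$\ \ ($\eps=\frac1{4K}$) & $B\sqrt{\rho T}$\ \ ($\eps=\frac14$)\\[2pt]
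Theorem~\ref{th:full} & Full information & 2 & $KB^2$\ \ ($\eps=\frac1{2K}$) & $B^2$\ \ ($\eps=\frac12$)\\
\bottomrule
\end{tabular}
\caption{Leading terms of the bounds, without confidence terms, and the value of $\eps$ that gives each.}
\label{tab:overview}
\end{table}

Our Theorems~\ref{th:exp}--\ref{th:full} correspond to the three theorems above, with the same graphs, losses, online learners, and tunings. The explicit versions in Appendices~C and~D of \citet{HFC21} are recovered up to absolute constants. We do not revisit their lower bounds.

One line of the algorithm has to be corrected. \textsc{Gappletron} spreads either a mass $a_t$ over all $K$ labels or a mass $\gamma_t$ over $\rho$ dominating labels. As printed, it takes the first option when $a_t\ge\gamma_t$. We use the test $a_t/K\ge\gamma_t/\rho$, which provides the observation probability that the original analysis relies on. The two tests agree under bandit and full information feedback. Section~\ref{sec:lower} states what our proof gives for the printed test, and shows that with that test the bound $B\sqrt{\rho KT}$ is false in general.

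\paragraph{Additional related work.}
Bandit multiclass classification is due to \citet{KST08}, and feedback graphs to \citet{MS11}. The idea of paying for regret with the gap between the surrogate and the zero-one loss is due to \citet{H20}. It was extended to structured prediction by \citet{SBTO24} and to changing comparators by \citet{SBC25}, both under full information. \citet{STSY25} treat Fenchel--Young losses under bandit feedback with a fixed exploration rate. They give a short proof in expectation and a separate high-probability theorem. These later papers do not cover general graphs, and we know of no other proof of the bounds considered here.

Our tools are standard. Inequalities with a factor $1-\eps$ on the learner's loss are the approximate regret bounds of \citet{FLLST16}. The work closest in method is that of \citet{LST18}, who carry such bounds through importance weighting, with high probability, to get small-loss bounds for finitely many actions with graph feedback. Our observation is that the surrogate gap absorbs all the factors $1-\eps$ at once, with an $\eps$ that does not depend on $T$. Lemma~\ref{lem:round}(a) below is Lemma~1 of \citet{HFC21}, which we prove again for the corrected test. Lemma~\ref{lem:oco} is the usual argument for self-bounding losses \citep[see][]{SST10}. Lemma~\ref{lem:chernoff} is the classical Chernoff bound for adapted sequences \citep[see][]{F73,KQ21}. All three are proved in full.

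\paragraph{Notation.}
Let $K\ge2$ and $c=1-\frac1K$. We write $\out(y)$ for the set of out-neighbours of $y$, and we assume that every label has an in-neighbour. A set of labels is dominating if their out-neighbourhoods cover $[K]$. Let $\Sset$ be a smallest dominating set and $\rho=|\Sset|$. Let $\Qset=\{y:\out(y)=[K]\}$ be the set of revealing labels, and $q=\max\{1,|\Qset|\}$. Then $\rho\le K/q$, since $\rho=1$ whenever $\Qset\neq\emptyset$. The indicator vectors of $\{y\}$, $\Sset$, and $[K]$ are $\bm e_y$, $\bm 1_{\Sset}$, and $\bm 1$. Predictors are matrices $\W$ with rows $\W^1,\dots,\W^K$, taken from a convex set $\Wset\subseteq\reals^{K\times d}$. The sequence $(\x_t,y_t)$ is fixed in advance. The symbols $P_t$ and $\E_t$ condition on everything that precedes the draw of $y_t'$.

\paragraph{Regular surrogate losses.}
Let $\ell(\W,\x,y)\ge0$ be convex in $\W$, let $\ell_t=\ell(\cdot,\x_t,y_t)$, and let $y^\star=\argmax_k\langle\W^k,\x\rangle$. Following \citet{HFC21}, we assume that for some norm, some $L>0$, and all $\W\in\Wset$,
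\begin{align}
c\,\ell(\W,\x,y)+\tfrac1K\,\ell(\W,\x,y^\star)&\ge1 &&\text{for all $\x$ and all } y\neq y^\star,\label{eq:regular}\\
\|\nabla\ell_t(\W)\|^2&\le2L\,\ell_t(\W)&&\text{for all } t.\label{eq:selfbound}
\end{align}
As in their algorithm, $\ell(\W,\x,y^\star)$ serves as a probability and so must be at most $1$. We put $\lmax=\sup_{t,\W\in\Wset}\ell_t(\W)$, which may be infinite.

\section{Gappletron}\label{sec:alg}

Algorithm~\ref{alg} passes importance-weighted losses $\lhat_t=v_t\ell_t$ to an online convex optimization algorithm $\Aset$. The only requirement on $\Aset$ is that, for some function $h:\Wset\to\reals_+$,
\begin{equation}\label{eq:oco}
\sumT\big(\lhat_t(\W_t)-\lhat_t(\U)\big)\le h(\U)\sqrt{\sumT\|\ghat_t\|^2}\qquad\text{for all }\U\in\Wset,
\end{equation}
where $\ghat_t=v_t\nabla\ell_t(\W_t)$. Conditions \eqref{eq:regular}--\eqref{eq:oco} are in force throughout.

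\begin{algorithm}[h]
\caption{\textsc{Gappletron} \citep{HFC21}, with the test in line~\ref{line:test} corrected}\label{alg}
\begin{algorithmic}[1]
\Require $\Qset$, $\Sset$, $\Aset$, and $\gamma>0$
\For{$t=1,\dots,T$}
\State Receive $\x_t$, and take $\W_t$ from $\Aset$
\State $\ys=\argmax_k\langle\W_t^k,\x_t\rangle$,\quad $a_t=\ell(\W_t,\x_t,\ys)$,\quad $N_t=|\{j\le t:y_j^\star\notin\Qset\}|$
\State $\gamma_t=0$ if $\ys\in\Qset$, and $\gamma_t=\min\{\frac12,\gamma/\sqrt{N_t}\}$ otherwise
\If{$a_t/K\ge\gamma_t/\rho$}\label{line:test}
\State $\bm p_t=(1-a_t)\,\bm e_{\ys}+\frac{a_t}{K}\bm 1$ \Comment{uniform round}
\Else
\State $\bm p_t=(1-\gamma_t)\,\bm e_{\ys}+\frac{\gamma_t}{\rho}\bm 1_{\Sset}$
\EndIf
\State Predict $y_t'\sim\bm p_t$
\State Give $\lhat_t=v_t\ell_t$ to $\Aset$, where $v_t=\id[y_t\in\out(y_t')]\,/\,P_t\big(y_t\in\out(y_t')\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

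The first lemma contains everything we use about the predictions. Write
\[
N=N_T\qquad\text{and}\qquad V_n=\max\big\{\rho\sqrt n/\gamma,\ 2K/q\big\}.
\]

\begin{lemma}\label{lem:round}
In every run of Algorithm~\ref{alg} and for every $t$:
\begin{enumerate}
\item[(a)] $P_t(y_t'\neq y_t)\le c\,\ell_t(\W_t)+\gamma_t$;
\item[(b)] $\E_t[v_t]=1$, $\ v_t\le V_N$, and $\ \sum_{j=1}^T\gamma_j\le2\gamma\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y_t=\ys$, the probability of a mistake is $ca_t=c\,\ell_t(\W_t)$ in a uniform round and at most $\gamma_t$ otherwise. If $y_t\ne\ys$, it is $1-a_t/K$ in a uniform round and at most $1\le1-a_t/K+\gamma_t$ otherwise, and \eqref{eq:regular} says that $1-a_t/K\le c\,\ell_t(\W_t)$.

(b) If $\ys\notin\Qset$, every label of $\Sset$ has probability at least $\gamma_t/\rho$, and one of them observes $y_t$. Hence $v_t\le\rho/\gamma_t=\max\{2\rho,\rho\sqrt{N_t}/\gamma\}\le V_N$. If $\ys\in\Qset$, the round is uniform and $\Qset$ has probability $1-a_t+a_tq/K\ge q/K$, so $v_t\le K/q$. In both cases $y_t$ is observed with positive probability, so $\E_t[v_t]=1$. The last claim follows from $\sum_{j\le N}j^{-1/2}\le2\sqrt N$.
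\end{proof}

The second lemma contains everything we use about $\Aset$.

\begin{lemma}\label{lem:oco}
In every run, for all $\U\in\Wset$, $\eps>0$, and $V\ge\max_tv_t$,
\[
(1-\eps)\sumT\lhat_t(\W_t)\le\sumT\lhat_t(\U)+\frac{VLh(\U)^2}{2\eps}.
\]
\end{lemma}

\begin{proof}
Let $A=\sum_t\lhat_t(\W_t)$. By \eqref{eq:selfbound} we have $\|\ghat_t\|^2\le2VL\,\lhat_t(\W_t)$. The right-hand side of \eqref{eq:oco} is therefore at most $h(\U)\sqrt{2VLA}\le\eps A+VLh(\U)^2/(2\eps)$.
\end{proof}

\section{Bounds that Hold in Expectation}

In expectation the estimates are exact, and the whole gap can be spent on Lemma~\ref{lem:oco}. That lemma holds run by run, so the randomness of $N$ causes no difficulty.

\begin{theorem}\label{th:exp}
Let $B>0$ and let $\U\in\Wset$ satisfy $h(\U)\le B$. With $\gamma=\frac12B\sqrt{\rho KL}$,
\[
\E[\R(\U)]\le2\,\E\left[\max\left\{B\sqrt{\rho KLN},\ \frac{K^2LB^2}{q}\right\}\right].
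\]
If $\sum_t\ell_t(\U)=0$, then with $\gamma=B\sqrt{\rho L}$,
\[
\E[\M]\le4\,\E\left[\max\left\{B\sqrt{\rho LN},\ \frac{2KLB^2}{q}\right\}\right]-\frac1K\E\left[\sumT\ell_t(\W_t)\right].
\]
\end{theorem}

\begin{proof}
Let $A=\sum_t\lhat_t(\W_t)$. Lemma~\ref{lem:round} gives $\E[A]=\E\sum_t\ell_t(\W_t)$ and $\E[\M]\le\E[cA+2\gamma\sqrt N]$. Lemma~\ref{lem:oco} with $\eps=\frac1K$ gives $cA\le\sum_t\lhat_t(\U)+\frac12KLB^2V_N$. Since $\E[\lhat_t(\U)]=\ell_t(\U)$,
\[
\E[\R(\U)]\le\E\big[2\gamma\sqrt N+\tfrac12KLB^2V_N\big].
\]
If $\sum_t\ell_t(\U)=0$, then $\eps=\frac12$ gives $A\le2LB^2V_N$, and so
\[
\E[\M]\le\E\big[2\gamma\sqrt N+2LB^2V_N\big]-\tfrac1K\E[A].
\]
Now substitute the two values of $\gamma$.
\end{proof}

\section{Bounds that Hold with High Probability}\label{sec:hp}

We first write the Chernoff bound in the same form as Lemma~\ref{lem:oco}.

\begin{lemma}\label{lem:chernoff}
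Fix $b\ge0$ and $\eps,\delta\in(0,1)$. Let $X_t\in[0,b]$ be determined by the end of round $t$, and put $X=\sum_tX_t$ and $\mu=\sum_t\E_t[X_t]$. Each of the following holds with probability at least $1-\delta$:
\[
(1-\eps)X\le\mu+\frac{b\ln(1/\delta)}{2\eps},\qquad\qquad(1-\eps)\mu\le X+\frac{b\ln(1/\delta)}{2\eps}.
\]
\end{lemma}

\begin{proof}
The case $b=0$ is trivial, so rescale to $b=1$. For $\lambda\in\reals$, convexity gives
\[
\E_t[e^{\lambda X_t}]\le1+(e^\lambda-1)\E_t[X_t]\le\exp\big((e^\lambda-1)\E_t[X_t]\big).
\]
Hence $\E\exp(\lambda X-(e^\lambda-1)\mu)\le1$. By Markov's inequality, $\lambda X\le(e^\lambda-1)\mu+\ln(1/\delta)$ with probability at least $1-\delta$. Take $\lambda=\ln(1+2\eps)$ for the first claim and $\lambda=-2\eps$ for the second, and use that both $\ln(1+2\eps)$ and $1-e^{-2\eps}$ are at least $2\eps(1-\eps)$.
\end{proof}

\begin{theorem}\label{th:hp}
Let $\gamma>0$ and $\delta\in(0,1)$, and put
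\[
\Lambda=\ln(3/\delta),\qquad C(\U)=Lh(\U)^2+\Big(\min\{2,\lmax\}+\max_t\ell_t(\U)\Big)\Lambda .
\]
With probability at least $1-\delta$,
\[
\R(\U)\le3\gamma\sqrt T+2KV_T\,C(\U)+(2K+1)\Lambda\qquad\text{for all }\U\in\Wset.
\]
Also, with probability at least $1-\delta$,
\[
\M\le3\gamma\sqrt T+7V_T\,C(\U)+3\Lambda\qquad\text{for all $\U\in\Wset$ with }\textstyle\sum_t\ell_t(\U)=0.
\]
\end{theorem}

\begin{proof}
Fix $\U$ and $\eps\in(0,1)$, and let $r_t=\min\{2,\ell_t(\W_t)\}$. Since $2c\ge1$, Lemma~\ref{lem:round}(a) gives $P_t(y_t'\ne y_t)\le cr_t+\gamma_t$. Lemma~\ref{lem:round}(b) gives $v_t\le V_T$ and $\sum_t\gamma_t\le2\gamma\sqrt T$. With probability at least $1-\delta$,
\begin{alignat}{2}
&(1-\eps)\,\M&&\le c\sum_tr_t+2\gamma\sqrt T+\frac{\Lambda}{2\eps},\label{eq:1}\\
&(1-\eps)\sum_tr_t&&\le\sum_t\lhat_t(\W_t)+\frac{V_T\min\{2,\lmax\}\,\Lambda}{2\eps},\label{eq:2}\\
&(1-\eps)\sum_t\lhat_t(\W_t)&&\le\sum_t\lhat_t(\U)+\frac{V_T\,Lh(\U)^2}{2\eps},\label{eq:3}\\
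&(1-\eps)\sum_t\lhat_t(\U)&&\le\sum_t\ell_t(\U)+\frac{V_T\max_t\ell_t(\U)\,\Lambda}{2\eps}.\label{eq:4}
\end{alignat}
Indeed, \eqref{eq:3} is Lemma~\ref{lem:oco}. The other three lines are Lemma~\ref{lem:chernoff} at level $\delta/3$, applied in turn to $\id[y_t'\ne y_t]$, to $v_tr_t\le\lhat_t(\W_t)$, and to $\lhat_t(\U)$. Substituting each line into the one above it,
\begin{equation}\label{eq:chain}
\M\le\frac{c}{(1-\eps)^4}\left(\sumT\ell_t(\U)+\frac{V_T\,C(\U)}{2\eps}\right)+\frac1{1-\eps}\left(2\gamma\sqrt T+\frac\Lambda{2\eps}\right).
\end{equation}
For the first claim take $\eps=\frac1{4K}$, so that $(1-\eps)^4\ge1-4\eps=c$. For the second take $\eps=\frac14$.

Each claim bounds $\M$ by a deterministic function $F(\U)$. It therefore holds for all admissible $\U$ at once: if $F(\U_j)$ decreases to $\inf F$, then $P(\M>\inf F)=\lim_jP(\M>F(\U_j))\le\delta$.
\end{proof}

To read off the rates, let $C>0$ be any upper bound on $C(\U)$. The two claims become
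\begin{align*}
\R(\U)&\le5\sqrt{\rho KCT}+\frac{4K^2C}{q}+(2K+1)\Lambda&&\text{for }\gamma=\sqrt{\rho KC},\\
\M&\le10\sqrt{\rho CT}+\frac{14KC}{q}+3\Lambda&&\text{for $\gamma=\sqrt{\rho C}$, in the separable case.}
\end{align*}
The tunings of \citet[Appendix~D]{HFC21} are $C=Lh(\U)^2+5\lmax\ln(2/\delta)$ in the first line and $C=Lh(\U)^2+(K+2)\lmax\ln(2/\delta)$ in the second. Both are admissible because $\Lambda\le2\ln(2/\delta)$. This gives their bounds, including the terms that do not grow with $T$, up to absolute constants. In the separable case we may also take
\[
C=Lh(\U)^2+2\ln(3/\delta),
\]
which involves neither $K$ nor $\lmax$. In the non-separable case only the losses of $\U$ need to be bounded.

Under full information nothing is estimated, and only two of the four inequalities remain.

\begin{theorem}\label{th:full}
Let $\Qset=[K]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
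\[
\R(\U)\le KLh(\U)^2+(K+1)\ln(1/\delta)\qquad\text{for all }\U\in\Wset.
\]
Also, with probability at least $1-\delta$, every $\U\in\Wset$ with $\sum_t\ell_t(\U)=0$ satisfies $\M\le4Lh(\U)^2+2\ln(1/\delta)$.
\end{theorem}

\begin{proof}
Here $v_t=1$ and $\gamma_t=0$. Apply Lemma~\ref{lem:chernoff} to the mistakes, then Lemma~\ref{lem:round}(a), then Lemma~\ref{lem:oco} with $V=1$. With probability at least $1-\delta$, for all $\U$,
\[
\M\le\frac{c}{(1-\eps)^2}\left(\sumT\ell_t(\U)+\frac{Lh(\U)^2}{2\eps}\right)+\frac{\ln(1/\delta)}{2\eps(1-\eps)}.
\]
Take $\eps=\frac1{2K}$ for the first claim and $\eps=\frac12$ for the second.
\end{proof}

In Theorem~3 of \citet{HFC21} the two coefficients of $\ln(1/\delta)$ are $\frac{3K+1}2$ and $\frac{11}4$, and the other terms are the same.

\section{Lower Bounds for the Original Test}\label{sec:lower}

The upper bounds are now proved. This section explains why line~\ref{line:test} was changed.

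Suppose that a round is uniform when $a_t\ge\gamma_t$, as printed in \citet{HFC21}. The proof of Lemma~\ref{lem:round}(a) is unaffected. In part (b), a uniform round with $\ys\notin\Qset$ now observes $y_t$ with probability at least $q\gamma_t/K$, because at least $q$ labels observe $y_t$. A non-uniform round does so with probability at least $\gamma_t/\rho\ge q\gamma_t/K$. Hence \emph{Theorems~\ref{th:exp}--\ref{th:full} hold for the printed algorithm, by the same proofs, with $K/q$ in place of $\rho$ in $V_n$, in the tunings, and in the bounds.}

The original analysis uses the observation probability $\gamma_t/\rho$ in these uniform rounds as well (see its Appendix~C). The next result shows that no other argument can replace that step.

\begin{proposition}\label{prop:lower}
For every $K\ge8$ there are a graph with $\rho=q=1$, a regular loss with $L=4$ and $\lmax\le9$, and an algorithm $\Aset$ with $h\equiv14$, for which \textsc{Gappletron} with the test $a_t\ge\gamma_t$ behaves as follows as $K\to\infty$.
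\begin{enumerate}
\item[(i)] If $\gamma=\Theta(1)$, then $\E[\M]=\Omega(K^2)$ on a separable sequence of length $T=\Theta(K^2)$.
\item[(ii)] If $\gamma=\Theta(\sqrt K)$, then on a sequence of length $T=\Theta(K^5)$ some $\U$ has $\R(\U)=\Omega(K^4)$, both in expectation and with probability at least $\frac12$.
\end{enumerate}
\end{proposition}

These values of $\gamma$ include the prescribed tunings, with $\delta=\frac14$ for the high-probability bound in (ii). The stated guarantees would be $O(\sqrt T+K)=O(K)$ in case (i) and $O(\sqrt{KT}+K^2)=O(K^3)$ in case (ii). The proof is in Appendix~\ref{app:lower}. It keeps $a_t$ equal to $\gamma_t$, so that nearly all exploration goes to labels that reveal nothing.

\section{Future work}

The only loss range on which Theorem~\ref{th:hp} still depends in an essential way is $\max_t\ell_t(\U)$, which enters through \eqref{eq:4}. We do not know whether a different estimator removes it. The loss in Proposition~\ref{prop:lower} is built for the purpose, and it would also be useful to know for which standard losses the original test is adequate.

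\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{F73}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6), 1973.
\end{thebibliography}

\appendix

\section{Details of Section~\ref{sec:lower} (Lower Bounds for the Original Test)}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Graph and loss.} Let $\out(1)=[K]$ and $\out(y)=\emptyset$ for $y\neq1$. Let $\Wset$ consist of the matrices with
\[
\W^2=(w,1+z,0),\qquad\W^3=(0,1,0),\qquad(w,z)\in[-1,1]\times[0,1],
\]
and all other rows zero. We identify $\W$ with $(w,z)$ and use the Euclidean norm. For $\x=(\sigma,1,\beta)$ with $\sigma,\beta\in(0,1]$, put $s=\sigma w+z\in[-1,2]$ and
\[
\ell(\W,\x,2)=\max\{\beta,1-Ks\},\qquad\ell(\W,\x,3)=(1+s)^2,\qquad\ell(\W,\x,y)=2\ \text{ for }y\notin\{2,3\}.
\]
Other feature vectors will not occur, and on them $\ell$ may be any regular loss, such as the smooth hinge.

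Labels $2$ and $3$ have scores $1+s$ and $1$, and the rest have score $0$. So either $y^\star=2$ and $s\ge0$, or $y^\star=3$ and $s\le0$. In both cases $\ell(\W,\x,y^\star)\le1$. For $\{y,y^\star\}=\{2,3\}$, the left-hand side of \eqref{eq:regular} is at least $1+(2c-1)s\ge1$ in the first case, and at least $1-(K-1-\frac2K)s\ge1$ in the second. For any other $y$ it is at least $2c\ge1$.

Since $\ys$ is never revealing, $\gamma_t=\min\{\frac12,\gamma/\sqrt t\}$ is deterministic. Fix $\sigma\in[\frac2K,1]$ and let $\x_t=(\sigma,1,\gamma_t)$ and $y_t=3$ for all $t$. Then $\nabla\ell_t=2(1+s)(\sigma,1)$, so \eqref{eq:selfbound} holds with $L=4$, and $\lmax\le9$. The comparator $\U=(-1,0)$ has loss $u=(1-\sigma)^2$ in every round.

\emph{Online learner.} Let $\Aset$ be SOLO FTRL with regularizer $R(w,z)=\frac12\|(w,z)-(1,0)\|^2$. Its iterate $(w_t,z_t)$ is the projection onto the rectangle of
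\[
(1,0)-\frac{\sum_{j<t}\ghat_j}{\sqrt{\sum_{j<t}\|\ghat_j\|^2}},\qquad\text{with }0/0=0 .
\]
For a nonnegative $1$-strongly convex regularizer on a closed convex set of diameter $D$, Theorem~1 of \citet{OP18} bounds the linearized regret of this algorithm by $(R(\U)+2.75)\sqrt{\sum_t\|\ghat_t\|^2}+3.5D\max_t\|\ghat_t\|$. Here $R\le\frac52$ and $D=\sqrt5$, so \eqref{eq:oco} holds with $h\equiv14$.

\emph{The run.} Let $k_t$ count the rounds $j<t$ with $y_j'\in\{1,3\}$. Each $\ghat_j$ is a nonnegative multiple of $(\sigma,1)$ and vanishes unless $y_j'=1$. Hence $z_t=0$ and, by Cauchy--Schwarz, $w_t\ge1-\sigma\sqrt{k_t}$. Put
\[
n=\frac1{4\sigma^2},\qquad T=\Big\lfloor\Big(\frac{nK}{8\gamma}\Big)^2\Big\rfloor .
\]
While $k_t\le n$ we have $s\ge\sigma/2\ge1/K$, so $\ys=2$ and $a_t=\gamma_t$. The original test makes such a round uniform, and $P_t(y_t'\in\{1,3\})=2\gamma_t/K$. Therefore
\[
Z=\sumT\id\big[k_t\le n,\ y_t'\in\{1,3\}\big]\qquad\text{satisfies}\qquad\E[Z]\le\frac{4\gamma\sqrt T}{K}\le\frac n2 .
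\]
If $k_{T+1}>n$ then $Z>n$. By Markov's inequality, $k_{T+1}\le n$ with probability at least $\frac12$. On this event $\ys=2$ for all $t$, and $\M\ge T-n$.

For (i), take $\sigma=1$. Then $u=0$, $n=\frac14$, $T=\Theta(K^2)$, and $\E[\M]\ge(T-n)/2$.

For (ii), take $\sigma=2/K$. Then $n=K^2/16$ and $T=\Theta(K^5)$. With probability at least $\frac12$ we have $\R(\U)\ge(1-u)T-n\ge\sigma T-n=\Omega(K^4)$. It remains to bound the expectation. If $\ys=2$, the probability of a mistake is at least $c$. If $\ys=3$, then $a_t\ge u\ge\frac12\ge\gamma_t$, so the round is uniform and this probability is $ca_t\ge cu$. Since $P(\ys=2)\ge\frac12$ for every $t\le T$,
\[
\E[\R(\U)]\ge T\Big(c\,\frac{1+u}2-u\Big)\ge T\Big(\frac{1-u}2-\frac1K\Big)=T\Big(\frac1K-\frac2{K^2}\Big)=\Omega(K^4).\qedhere
\]
\end{proof}

\end{document}
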